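# Step-size Schedules for Statistical Models with an Unknown Curvature Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent (GD) with an exponentially increasing step-size converges linearly on homogeneous losses, whose curvature is a power of the distance to the minimizer. We ask what a schedule fixed in advance can achieve when the loss is still well conditioned at every distance, but its curvature may rise and fall in an unknown way. Adaptive step-sizes reach accuracy $\epsilon$ in $\mathcal O(\log(1/\epsilon))$ iterations on such losses. We prove that the best predetermined schedule takes
$$\exp\big(\Theta((\log\log(1/\epsilon))^3)\big)$$
iterations, and $\exp(\Theta((\log\log(1/\epsilon))^2))$ iterations if the iterates are projected onto a bounded parameter set. Both rates hold in every dimension. The lower bounds apply even to smooth convex losses whose Hessian has condition number at most $1.01$ at every point. The optimal schedules are built from universal trees, a tool from the theory of parity games. They tolerate sampling error, so their last iterate reaches the statistical radius without early stopping.

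## 1 Introduction

Consider minimizing a population loss $f:\mathbb R^d\to\mathbb R$ with minimizer $\theta^*$ by the updates
$$\theta^{t+1}=\theta^t-\eta_t\nabla f(\theta^t),\qquad 0\le t<T. \tag{1}$$
We call $(\eta_t)$ a *schedule* if it is chosen before any gradient is seen. In singular statistical models the Hessian degenerates at $\theta^*$, and a constant schedule needs polynomially many iterations. Ho, Ren, Sanghavi, Sarkar and Ward [1] showed that the exponential schedule $\eta_t=\eta/\beta^t$ (EGD) restores linear convergence for convex losses satisfying their homogeneous assumption with $\alpha>0$:
$$\lambda_{\max}(\nabla^2f(\theta))\le c_1\|\theta-\theta^*\|^\alpha,\qquad \|\nabla f(\theta)\|\ge c_2(f(\theta)-f(\theta^*))^{1-\frac1{\alpha+2}}. \tag{2}$$
They interpret EGD as an imitation of Newton's method, available when all eigenvalues of the Hessian have the same order.

**Two roles of homogeneity.** Condition (2) provides a single relevant curvature $\lambda(r)$ at each distance $r$ from $\theta^*$. It also prescribes $\lambda(r)\asymp r^\alpha$. An adaptive method needs only the first property. Our question is whether a schedule can also do without the second.

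A step much shorter than $1/\lambda(r)$ hardly moves the iterate. A much longer step multiplies its distance from $\theta^*$ by about $\eta_t\lambda(r)$, which undoes earlier progress. When $\lambda$ is not monotone, a schedule must therefore supply the right step-sizes in the right order across $\log(1/\epsilon)$ scales, without feedback. Trying all possible sequences has a cost polynomial in $1/\epsilon$.

**Contribution.** Write $\ell=\log(1/\epsilon)$.

**1. Schedules for all curvature profiles:** We construct a schedule of length $\exp(\mathcal O(\log^3\ell))$ that reaches accuracy $\epsilon$ for every profile. With projection, length $\exp(\mathcal O(\log^2\ell))$ suffices. Both lengths are $\epsilon^{-o(1)}$.

**2. Matching lower bounds:** The powers $3$ and $2$ are optimal, already in dimension one. In particular, no schedule achieves any fixed power of $\log(1/\epsilon)$.

**3. Parameter estimation:** On the sample loss, the same schedules end within the statistical radius of [1], without homogeneity or cross-validation.

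**Earlier work.** Normalized steps of geometrically decreasing length go back to Shor and Goffin [2]. Polyak steps handle homogeneous statistical losses [3] and, when interlaced with short steps, losses with fourth-order growth [4]. Clément and Steinerberger [5] restart EGD by monitoring the iterates. All these rules use feedback. Recursive schedules accelerate GD on quadratics [6], on multiscale objectives with known scales [7], and on smooth convex functions [8]. The lower bounds of [9, 10] concern the classes of all smooth convex or strongly convex functions. To our knowledge, the complexity of the present problem has not been studied.

Our combinatorial ingredient is the universal tree of Jurdziński and Lazić [11], in the three-call recursive form also used in [12]. Following each long step by a whole schedule of shorter steps is the pattern of [7]. The doubling construction in our lower bound is inspired by the lower bound for universal trees in [13]. That argument is not sufficient here, because an overlong step erases only part of the progress and a schedule can repair the damage.

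**Organization.** Section 2 gives the optimization rates, Section 3 the statistical rate, and Section 4 the remaining questions. Appendices A and B contain the proofs.

**Notation.** $\mathbb B(\theta,r)$ is the closed Euclidean ball, and $x_+=\max\{x,0\}$. Implicit constants may depend on the parameters in the assumptions, but never on $d$ or $\epsilon$.

## 2 Optimization Rates for Predetermined Schedules

For a continuously differentiable $f$, define the *gradient profile*
$$g(r)=\max_{\theta\in\mathbb B(\theta^*,r)}\|\nabla f(\theta)\|.$$
Fix $\kappa\ge1$, $\mu\in(0,1]$ and $\alpha>0$. Let $\mathcal F_d$ be the class of losses on $\mathbb R^d$ that satisfy the following conditions for all $0<r\le1$.

**(R.1)** (Roundness) If $r/2\le\|\theta-\theta^*\|\le r$, then $\langle\nabla f(\theta),\theta-\theta^*\rangle\ge r\,g(r)/\kappa$.

**(R.2)** (Growth) $\mu r^{\alpha+1}\le g(r)\le r$.

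The radius and the smoothness constant are normalized to one. The curvature $g(r)/r$ is free to oscillate between $\mu r^\alpha$ and $1$. Convexity is not required, and nothing is assumed outside the unit ball.

After rescaling, these conditions hold for every convex loss with a unique minimizer that satisfies (2). Indeed, (2) gives $g(r)\lesssim r^{\alpha+1}$ and $f(\theta)-f(\theta^*)\gtrsim\|\theta-\theta^*\|^{\alpha+2}$ [1, Appendix B.1]. By convexity, the inner product in (R.1) is at least $f(\theta)-f(\theta^*)$.

Condition (R.1) also holds when $d\ge2$ and $f$ is convex with $\lambda_{\max}(\nabla^2f)\le K\lambda_{\min}(\nabla^2f)$ everywhere. In that case $F=\nabla f$ satisfies
$$\langle F(x)-F(y),x-y\rangle\ge K^{-1}\|F(x)-F(y)\|\,\|x-y\|.$$
Kovalev [14] proved that nonconstant maps with this property are quasisymmetric. In particular, $\|F(y)-F(z)\|\le C_K\|F(x)-F(z)\|$ whenever $\|y-z\|\le2\|x-z\|$. Taking $z=\theta^*$ gives (R.1) with $\kappa=2KC_K$.

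We also consider *projected GD*, which follows each update (1) by the projection onto a closed convex set $\Theta$ with $\theta^*\in\Theta\subset\mathbb B(\theta^*,1)$.

### 2.1 Upper bounds

**Theorem 1.** *Let $\epsilon\le1/20$ and $\nu=\mu\epsilon^{\alpha+1}$. There are schedules of positive step-sizes, depending only on $(\kappa,\mu,\alpha,\epsilon)$, of length*

*(a) $T\le\exp(C\log^3\ell)$ for GD,*

*(b) $T\le\exp(C\log^2\ell)$ for projected GD,*

*with the following property. For every $d$, every $f\in\mathcal F_d$ and every $\theta^0\in\mathbb B(\theta^*,1)$, all iterates stay in $\mathbb B(\theta^*,1)$, and*
$$g(\|\theta^T-\theta^*\|)\le\nu,\qquad\|\theta^T-\theta^*\|\le\epsilon.$$
*Here $C=C(\kappa,\mu,\alpha)$. The conclusions remain true if the updates use, in place of $\nabla f$, any vector field $v$ such that*
$$\sup_{\mathbb B(\theta^*,r)}\|v-\nabla f\|\le\frac{\max\{g(r),\nu\}}{2\kappa}\qquad\text{for all }0<r\le1. \tag{3}$$

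The proof is given in Appendix A.1.

**On the form of the schedules:** Let the letter $h\in\{0,1,2,\dots\}$ stand for one step of size $2^h/(8\kappa)$, and read words from left to right. Let $W(j,-1)$ and $V(j,-1)$ be empty. For $h\ge0$, set
$$\begin{aligned}W(0,h)&=(0,1,\dots,h),\\ W(j,h)&=W(j-1,h)\;W(j,h-1)\;W(j-1,h)\qquad(j\ge1),\\ V(j,h)&=W(j,h)\;V(j,h-1).\end{aligned} \tag{4}$$
The word $W(0,h)$ is EGD with $\beta=1/2$. The schedule in (b) is $V(j,H)$ with $j=\mathcal O(\log\ell)$ and $H=\mathcal O(\ell)$, so it is EGD restarted at predetermined times. The schedule in (a) nests $\mathcal O(\log\ell)$ such words, with each inner word doing the work of the projection for the next one.

### 2.2 Lower bounds

Let $\mathcal F_d^K$ consist of the $C^\infty$ convex members of $\mathcal F_d$ with $\theta^*=0$ whose Hessian has condition number at most $K$ at every point of $\mathbb R^d$.

**Theorem 2.** *Let $\kappa\ge8$, $\mu\le1/2$, $\alpha>0$ and $K>1$. There are $c,\epsilon_0>0$, depending only on $(\alpha,K)$, such that the following statements hold for $\epsilon\le\epsilon_0$. Step-sizes of either sign are allowed.*

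*(a) Fix $d\ge1$. If a schedule for GD gives $\|\theta^T\|\le\epsilon$ for all $f\in\mathcal F_d^K$ and all $\|\theta^0\|\le1$, then $T\ge\exp(c\log^3\ell)$.*

*(b) The same guarantee for GD projected onto the unit ball requires $T\ge\exp(c\log^2\ell)$.*

*(c) Let $T\le\exp(c\log^2\ell)$ and $d=4T^2+1$. For every random schedule of length $T$, with or without projection onto the unit ball, there are $f\in\mathcal F_d^K$ and $\|\theta^0\|\le1$ such that*
$$\mathbb P\Big(\min_{t\le T}\|\theta^t\|\le\epsilon\Big)\le\exp(-c\log^2\ell).$$

The proof is given in Appendix A.2. Parts (a) and (b) match Theorem 1 up to the constant in the exponent.

**On early stopping:** The statistical guarantees in [1] concern the best iterate. Part (c) shows that even randomization and perfect early stopping together cannot give a dimension-free polylogarithmic bound.

**Comparison with adaptive steps:** Put $q=(1-1/(32\kappa^2))^{1/2}$. Suppose $\|\theta-\theta^*\|\le r$, and move a distance $r/(4\kappa)$ along $-\nabla f(\theta)$. If $\|\theta-\theta^*\|\ge r/2$, then (R.1) bounds the new squared distance by $r^2(1-7/(16\kappa^2))$. Otherwise the new distance is at most $3r/4$. In both cases it is at most $qr$. Normalized GD [2] therefore needs only $\mathcal O(\ell)$ iterations on $\mathcal F_d$, and the extra cost in Theorem 2 is due to the lack of feedback.

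## 3 Statistical Rate of the Schedules

Let $f_n$ be the sample loss. We use the stability condition of [1]: with probability $1-\delta$,
$$\sup_{\mathbb B(\theta^*,r)}\|\nabla f_n-\nabla f\|\le c_3r^\gamma\varepsilon(n,\delta)\qquad\text{for all }0<r\le1. \tag{5}$$

**Corollary 1.** *Let $f\in\mathcal F_d$, and assume (5) with $0\le\gamma<\alpha+1$. Suppose that*
$$\epsilon:=\big(2\kappa c_3\,\varepsilon(n,\delta)/\mu\big)^{\frac1{\alpha+1-\gamma}}\le1/20.$$
*Run either method of Theorem 1 on $f_n$ from a point of $\mathbb B(\theta^*,1)$. With probability $1-\delta$, the last iterate satisfies $\|\theta_n^T-\theta^*\|\le\epsilon$. If $\gamma=0$, it also satisfies $g(\|\theta_n^T-\theta^*\|)\le2\kappa c_3\,\varepsilon(n,\delta)$.*

The proof is given in Appendix A.3.

**On the computational cost:** When $\varepsilon(n,\delta)\asymp n^{-1/2}$, the number of iterations is $\exp(\mathcal O((\log\log n)^3))=n^{o(1)}$.

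**On adaptation to the profile:** For $\gamma=0$, the final error is governed by the true profile, although the schedule does not know it. If the model happens to be regular, so that $g(r)\asymp r$, the error is $\mathcal O(\varepsilon(n,\delta))$.

**An example:** Let $X\in\mathbb R$ be symmetric about $\theta^*$, with density at most $1/2$, and use the absolute loss. Then $g(r)=\mathbb P(|X-\theta^*|\le r)$, so the profile is the unknown noise distribution. Conditions (R.1) and (R.2) ask only that $g(r/2)\ge2g(r)/\kappa$ and $g(r)\ge\mu r^{\alpha+1}$. The empirical subgradient satisfies (5) with $\gamma=0$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

## 4 Conclusion

Good conditioning at every distance lets a predetermined schedule converge faster than any power of $T$, but not in polylogarithmic time. The optimal complexity is $\exp(\Theta(\log^3\ell))$ without projection and $\exp(\Theta(\log^2\ell))$ with it.

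These results are asymptotic, and the constants in our schedules are large. For the best iterate of unprojected GD, our bounds leave a gap between the powers $2$ and $3$. Losses with several curvature scales at the same distance, such as the example $(\theta_1^2+\theta_2^4)^2$ of [1], violate (R.1) and are not covered.

# Supplement

## A Proofs of the Main Results

Throughout, we translate so that $\theta^*=0$.

### A.1 Proof of Theorem 1

Suppose that each letter acts as a map. A *chain* consists of sets $B_s\supset\dots\supset B_e$ and integer labels $a_{s+1},\dots,a_e\ge0$ such that, for each $s<i\le e$:

- **(G1)** every letter $h\le a_i$ maps $B_{i-1}$ into itself and $B_i$ into itself;
- **(G2)** the letter $a_i$ maps $B_{i-1}$ into $B_i$.

Call a set *$h$-stable* if every letter at most $h$ maps it into itself.

**Lemma 1.** *Consider a chain with $e-s\le2^j$ and all labels at most $h$, in which $B_s$ is $h$-stable. Every orbit from $B_s$ under $W(j,h)$ visits $B_e$. Moreover, $V(j,h)$ maps $B_s$ into $B_e$.*

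*Proof.* We prove the first claim by induction on $j+h$. It is trivial if $e=s$, which includes the case $h=-1$. If $j=0$ and $e=s+1$, the orbit stays in $B_s$ until the letter $a_e$ is applied, and (G2) gives the claim.

Let $j\ge1$. Let $s'$ be the last index at most $s+2^{j-1}$ with label $h$, and put $s'=s$ if there is none. Let $e'+1$ be the first index greater than $s+2^{j-1}$ with label $h$, and put $e'=e$ if there is none.

The first factor $W(j-1,h)$ visits $B_{s'}$. This set is $h$-stable, so the orbit stays in it. The labels in $(s',e']$ are at most $h-1$, so the middle factor visits $B_{e'}$. If $e'=e$, we are done. Otherwise $a_{e'+1}=h$, so $B_{e'}$ is $h$-stable. Since $e-e'\le2^{j-1}$, the last factor visits $B_e$.

For the second claim, let $s''$ be the last index with label $h$, or $s$ if there is none. By the first claim and stability, $W(j,h)$ ends in $B_{s''}$. All later labels are at most $h-1$, so induction on $h$ applies. ∎

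Pascal's identity applied to (4) gives
$$|W(j,h)|=2^j\binom{j+h+1}{j+1},\qquad|V(j,h)|=2^j\binom{j+h+2}{j+2}. \tag{6}$$

We now build a chain from $f$. Let
$$q=\Big(1-\frac1{32\kappa^2}\Big)^{1/2},\qquad B_i=\mathbb B(0,q^i),\qquad H=\lfloor\log_2(1/\nu)\rfloor.$$
Let $i_*$ be the first index with $g(q^{i_*})\le\nu$. By (R.2), $q^{i_*}\le\epsilon$ and $i_*=\mathcal O(\ell)$. Fix $j=\mathcal O(\log\ell)$, independently of $f$, with $2^j\ge i_*$. For $1\le i\le i_*$, define
$$a_i=\big\lfloor\log_2\big(q^{i-1}/g(q^{i-1})\big)\big\rfloor\in\{0,\dots,H\}.$$

To verify (G1) and (G2), put $r=q^{i-1}$, so that $g(r)>\nu$. By (3) and (R.1), we have $\|v\|\le2g(r)$ on $B_{i-1}$, and $\langle v(\theta),\theta\rangle\ge rg(r)/(2\kappa)$ for $r/2\le\|\theta\|\le r$. For a letter $h\le a_i$, let $\eta=2^h/(8\kappa)$ and $\zeta=\eta g(r)/r$. Then $\zeta\le1/(8\kappa)$.

If $\|\theta\|\le r/2$, then $\|\theta-\eta v(\theta)\|\le3r/4\le qr$. If $r/2\le\|\theta\|\le r$, then
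$$\|\theta-\eta v(\theta)\|^2\le\|\theta\|^2-r^2\Big(\frac\zeta\kappa-4\zeta^2\Big)\le\|\theta\|^2-\frac{r^2\zeta}{2\kappa}.$$
These bounds give (G1). When $h=a_i$ we have $\zeta>1/(16\kappa)$, which gives (G2). Projection onto $\Theta$ does not increase the norm, so both properties also hold for projected GD.

It remains to map $B_0$ into $B_{i_*}$ without leaving $B_0$.

#### A.1.1 With projection

The set $B_0$ is $H$-stable. By Lemma 1, the word $V(j,H)$ maps it into $B_{i_*}$. Its length is $\exp(\mathcal O(\log^2\ell))$ by (6).

#### A.1.2 Without projection

Let $e_h(s)$ be the largest $e\in[s,i_*]$ such that $a_{s+1},\dots,a_e\le h$. For an increasing sequence of values of $h$, we construct words $S_h$ in the letters at most $h$, independent of $f$, with two properties:

1. Orbits from $B_0$ under $S_h$ stay in $B_0$.
2. If $s=0$ or $B_s$ is $h$-stable, then $S_h$ maps $B_s$ into $B_{e_h(s)}$.

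Start with the empty word $S_{-1}$. Given $S_h$ with $h<H$, put
$$h'=\min\big\{H,\ h+1+\lfloor(h+1+\log_2\mu)_+/\alpha\rfloor\big\}.$$
For $0\le x\le h'-h-1$, let the *composite letter* $\hat x$ be the letter $h+1+x$ followed by $S_h$. Define $S_{h'}$ as $S_h$ followed by $V(j,h'-h-1)$ written in composite letters.

**Property 1.** We claim that
$$\text{every letter }b\le h'\text{ maps }B_{e_h(0)}\text{ into }B_0. \tag{7}$$
Write $e=e_h(0)$ and $r=q^e$. If $e=i_*$, then $r\le\epsilon$, $\|v\|\le2\nu$ on $B_e$, and $2^b\nu\le1$. The step has length at most $1/4$, as required.

If $e<i_*$, then $a_{e+1}\ge h+1$, and (G1) covers $b\le h+1$. Suppose $b\ge h+2$. We have $\mu r^\alpha\le g(r)/r\le2^{-h-1}$, so the definition of $h'$ gives $r\le2^{-(b-h-1)}\le1/2$. Hence $2^bg(r)\le1$, and the step again has length at most $1/4$. This proves (7).

In $S_{h'}$, every letter greater than $h$ comes directly after a complete copy of $S_h$. Property 1 for $S_{h'}$ follows from (7) and the two properties of $S_h$.

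**Property 2.** Suppose that $s=0$ or that $B_s$ is $h'$-stable. Let $i_1<\dots<i_z$ be the indices in $(s,e_{h'}(s)]$ whose labels exceed $h$. Define
$$\hat B_0=B_{e_h(s)},\qquad\hat B_y=B_{e_h(i_y)},\qquad\hat a_y=a_{i_y}-h-1\qquad(1\le y\le z).$$
Then $\hat B_{y-1}=B_{i_y-1}$ and $\hat B_z=B_{e_{h'}(s)}$. We check that this is a chain for the composite letters.

Let $x\le\hat a_y$. All letters of $\hat x$ are at most $a_{i_y}$, so $\hat x$ preserves $\hat B_{y-1}$. Its first letter maps $\hat B_y$ into $B_{i_y}$. If $x=\hat a_y$, that letter also maps $\hat B_{y-1}$ into $B_{i_y}$. The word $S_h$ then maps the $h$-stable set $B_{i_y}$ into $\hat B_y$. Thus (G1) and (G2) hold.

The first letter of any composite letter maps $\hat B_0$ into $B_s$, by stability or by (7), and $S_h$ maps $B_s$ back into $\hat B_0$. So $\hat B_0$ is stable under all composite letters. The initial copy of $S_h$ maps $B_s$ into $\hat B_0$, and Lemma 1 gives Property 2.

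**Length.** Each round increases $h$. Once $h+1\ge2\log_2(1/\mu)$, a round either reaches $H$ or multiplies $h+1$ by at least $1+1/(2\alpha)$. There are therefore $\mathcal O(\log\ell)$ rounds. Since
$$|S_{h'}|+1\le(|S_h|+1)(|V(j,H)|+1),$$
we get $|S_H|\le\exp(\mathcal O(\log^3\ell))$. Finally $e_H(0)=i_*$, so $S_H$ is the required schedule. ∎

### A.2 Proof of Theorem 2

We reduce GD to a motion on the line, construct profiles that this motion rarely crosses, and then combine such profiles. Fix a small $\sigma\in(0,1/10]$, depending on $(\alpha,K)$.

#### A.2.1 Terrains and passages

A *terrain* is a smooth function $a\ge0$ on an interval, with $|a'|\le\sigma$. Position will represent the logarithm of the inverse distance to $\theta^*$, and height the logarithm of the inverse curvature. The terrains that we concatenate are constant near their endpoints. A *ramp* of rise $h$ is such a terrain that is monotone, has length $2h/\sigma$, and changes height by $h$.

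Assign a *level* $b_t\in[-\infty,\infty)$ to each step $t=0,\dots,T-1$. A *run* on $a$ is a sequence $u_s,\dots,u_e$ in its domain such that, for $s\le t<e$,
$$u_{t+1}\le u_t+1-(b_t-a(u_t))_+,\qquad\text{and}\qquad u_{t+1}\le u_t+\frac1T\ \ \text{if }b_t<a(u_t)-1. \tag{8}$$
The run *uses* the steps $s,\dots,e-1$.

**Lemma 2.** *Let $a$ be a terrain on $\mathbb R$ with $a(0)=0$, and let $k=\log(C_\sigma T^3)$ with $C_\sigma$ sufficiently large. Consider either of two settings:*

*(i) $d\ge1$ and $\rho_t=\max_{\|\theta^0\|\le1}\|\theta^t\|$;*

*(ii) $d=4T^2+1$, $\theta^0=d^{-1/2}(1,\dots,1)$ and $\rho_t=\langle\theta^t,A\theta^t\rangle^{1/2}$, where $A$ is diagonal with equally spaced entries from $1-\sigma$ to $1$.*

*There is $f\in\mathcal F_d^K$ such that, for every schedule, $u_t=k^{-1}\log(1/\rho_t)$ is a run on $a$ with levels $b_t=k^{-1}\log|\eta_t|$ and with $u_0\in[0,1]$. Under projection onto the unit ball, (8) holds at every step with $u_{t+1}>1$.*

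The proof is in Appendix B.

A *passage* of a terrain on $[x,y]$, where $y-x\ge4$, is a run on it with $u_s\le x+1$ and $u_e\ge y-1$. For an interval $I$ of steps, let $N_I(a)$ be the largest number of passages that use disjoint sets of steps in $I$. These passages need not belong to a common run. Let
$$L_I(b)=\#\{t\in I:b_t\ge b\}.$$
We omit $I$ when it contains all the steps. We need three facts.

**(F1)** *If a run on a larger terrain goes from a point at most $x+1$ to a point at least $y-1$, it contains a passage of the piece on $[x,y]$.*

Stop at the first time the run is at least $y-1$, and start at the last earlier time it is at most $x+1$. Forward moves are at most one, so this portion stays in $[x,y]$. Each of its steps ends to the right of $x+1$.

**(F2)** *There is a set of $N(a)$ steps that meets every passage of $a$.* We call it a *piercing set*.

Select the last step of the passage that ends earliest, discard all passages using that step, and repeat. The selected passages are disjoint, and the selected steps meet every passage.

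**(F3)** *Let $\Lambda\ge1$ and let $\mathcal P$ be a set of steps. Suppose that every interval of length $\Lambda$ in the domain of $a$ contains a piece all of whose passages meet $\mathcal P$. Then any run $u_s,\dots,u_e$ on $a$, using the interval of steps $I$, satisfies*
$$L_I(\sup a+2\Lambda+1)\le2|\mathcal P\cap I|+1+(u_s-u_e)/\Lambda.$$

Let $x$ be the left-hand side and $y=|\mathcal P\cap I|$. Each of these $x$ high steps moves back by at least $2\Lambda$. Deleting them and the steps in $\mathcal P$ leaves at most $x+y+1$ stretches. By (F1), each stretch advances by less than $\Lambda$. Hence $u_e-u_s\le\Lambda(x+y+1)+y-2\Lambda x$, which implies (F3).

#### A.2.2 Terrains with few passages

Let $Y$ be a random terrain on a fixed interval $[0,m]$, with finitely many realizations, each vanishing near both endpoints. Note that $Y\le m$. Call $Y$ *$M$-hard* if
$$\mathbb E\,N_I(Y)\le L_I(-1)/M$$
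for every $T$, all levels and every interval $I$. Shifting the levels then gives $\mathbb E\,N_I(Y+h)\le L_I(h-1)/M$. By (F1), extending $Y$ by zero to a longer interval preserves hardness.

**Lemma 3.** *There is $c_0=c_0(\sigma)>0$ such that, for every sufficiently large $m$, some random terrain of length $m$ is $\exp(c_0\log^2m)$-hard.*

*Proof.* For $M\ge1$, the zero terrain on $[0,M+3]$ is $M$-hard. Indeed, a passage advances by at least $M+1$. Steps of level below $-1$ contribute at most one in total, and every other step contributes at most one.

We will prove the following amplification claim for $M\ge M_0(\sigma)$:

> An $M$-hard terrain of length $m\ge4$ yields an $M^{3/2}$-hard terrain of length at most $m\exp(C\sqrt{\log M})$, where $C=C(\sigma)$.

Iterating the claim gives hardness $M_i=M_0^{(3/2)^i}$. The numbers $\sqrt{\log M_i}$ grow geometrically, so the length at stage $i$ is at most $\exp(C'\sqrt{\log M_i})$. Given a large $m$, take the last stage for which this bound is at most $m$, and extend by zero. This proves the lemma from the claim.

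**Construction.** Set
$$\Lambda=\frac{4m}\sigma,\quad\Delta=\Big\lceil\frac8\sigma\Big\rceil+2,\quad J=\big\lceil\sqrt{\log_2M}\,\big\rceil,\quad Q=2^{J+1}(\Delta+1),\quad p=2^{J+2}JQ.$$
Then $p=\exp(\mathcal O(\sqrt{\log M}))$. Let $Y,Z_1,\dots,Z_J$ be independent samples of the given terrain. Independently of these and of each other, choose $h_j$ uniformly from $\{(j-1)Q+1,\dots,jQ\}$.

Let $X_j$ be the concatenation of
$$Y,\ Y+m,\ \dots,\ Y+h_jm,\ \ Z_j+h_jm,\ \ Y+(h_j-1)m,\ \dots,\ Y,$$
with a ramp of rise $m$ at each change of base height. All copies of $Y$ use the same realization. Define by concatenation
$$G_0=Y,\qquad G_j=G_{j-1}\,X_j\,G_{j-1}.$$

Each $X_j$ has length at most $2JQ\Lambda$, so each $G_j$ has length at most $p\Lambda$. Also $\sup G_j\le(h_j+1)m$. Consecutive copies of $Y$ are separated by at most $m+2m/\sigma$. Thus every interval of length $\Lambda$ in $G_j$ contains a whole piece $Y+im$ with $0\le i\le JQ$.

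Let $\mathcal P$ be the union of piercing sets for these $JQ+1$ shifts of $Y$. With $L=L(-1)$, the hardness of $Y$ gives
$$\mathbb E|\mathcal P|\le(JQ+1)L/M\le pL/M. \tag{9}$$
Since $(h_j+\Delta)m\ge\sup G_j+2\Lambda+1$, fact (F3) shows that any interval $I$ of steps used by a run on $G_j$ satisfies
$$L_I((h_j+\Delta)m)\le2|\mathcal P\cap I|+2p. \tag{10}$$

**Counting passages.** Condition on $Y$ and $G_{j-1}$. Let $t_1<\dots<t_N$ be a piercing set for $G_{j-1}$, where $N=N(G_{j-1})$. Call the intervals $I_i=[t_i,t_{i+1})$ *blocks*. Let $z_i$ be the least integer $z\ge0$ such that
$$L_{I_i}((z+\Delta)m)\le2|\mathcal P\cap I_i|+2p.$$
The blocks and the numbers $z_i$ do not depend on $h_j$ or $Z_j$.

By (F1), a passage of $G_j$ contains, in order, disjoint passages of $G_{j-1}$, $Z_j+h_jm$ and $G_{j-1}$. The first and third each contain one of the steps $t_i$. The middle passage is therefore covered by blocks that lie entirely within the passage of $G_j$. By (10), all these blocks have $z_i\le h_j$. We split a largest disjoint family of passages of $G_j$ into two types.

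*Type 1: one of these blocks has $z_i\ge h_j-\Delta$.* Disjoint passages contain different blocks. For a fixed block, the event $z_i\le h_j\le z_i+\Delta$ has probability at most $(\Delta+1)/Q$. The expected number of passages of this type is thus at most $2^{-J-1}N$.

*Type 2: all these blocks have $z_i\le h_j-\Delta-1$.* Condition also on $h_j$, and let $U$ be the union of all blocks satisfying this inequality. For each of them, $h_jm-1\ge(z_i+\Delta)m$. Hence $U$ contains at most $2|\mathcal P|+2pN$ steps of level at least $h_jm-1$. Each passage of this type contains a passage of $Z_j+h_jm$ inside a maximal interval of $U$. Since $Z_j$ is independent of everything we have conditioned on, its hardness applies to each such interval. The expected number of passages of this type is at most $(2|\mathcal P|+2pN)/M$.

For large $M$ we have $2p/M\le2^{-J-1}$. Adding the two bounds and using (9) gives
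$$\mathbb E\,N(G_j)\le2^{-J}\,\mathbb E\,N(G_{j-1})+2pL/M^2.$$
Since $\mathbb E\,N(G_0)\le L/M$ and $2^{-J^2}\le1/M$, it follows that, for large $M$,
$$\mathbb E\,N(G_J)\le(1+4p)L/M^2\le L/M^{3/2}.$$
The same argument applies within any interval of steps. Extending $G_J$ by zero to length $p\Lambda=4pm/\sigma$ proves the claim. ∎

#### A.2.3 Proof of parts (b) and (c)

Let $c\le c_0/8$ and suppose $T\le\exp(c\log^2\ell)$. Then $k=\mathcal O(\log^2\ell)$, so $\sqrt\ell\le\ell/k$ for small $\epsilon$. Take $Y$ from Lemma 3 with $m=\sqrt\ell$, extend it by zero to $\mathbb R$, and apply Lemma 2.

If $\rho_t\le\epsilon$ for some $t\le T$, then $u_t\ge\ell/k\ge m$, and (F1) produces a passage of $Y$. This remains true with projection, because every step of that passage ends to the right of $1$. For any fixed schedule, the probability over $Y$ of this event is at most
$$\mathbb E\,N(Y)\le T\exp(-\tfrac{c_0}4\log^2\ell)\le\exp(-c\log^2\ell)<1.$$

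In setting (i), this proves (b). In setting (ii) we have $\rho_t\le\|\theta^t\|$, and the distribution of $f$ does not depend on the step-sizes. Averaging over the random schedule and then fixing a suitable realization of $Y$ proves (c).

#### A.2.4 Proof of part (a)

We may assume $T\le\exp(\log^3\ell)$, so that $k=\mathcal O(\log^3\ell)$. By Lemma 2(i) and the assumed guarantee, every terrain on $\mathbb R$ with $a(0)=0$ has a run from $u_0\le1$ to $u_T\ge\ell/k$. The levels are the same for all terrains. Put
$$D=\frac{16}\sigma,\qquad J=\Big\lfloor\frac{\log\ell}{4\log D}\Big\rfloor,\qquad h_j=\ell^{1/4}D^j,\qquad L_j=L(h_j-1),\qquad M=\exp\Big(\frac{c_0}{16}\log^2\ell\Big).$$
Then $h_J\le\sqrt\ell$.

Fix $j<J$. By Lemma 3, there is a deterministic terrain $Y$ of length $h_j$ with $N(Y+h_j)\le L_j/M$. Build a terrain that vanishes at $0$, climbs to height $h_j$ along a ramp on each side, and continues with copies of $Y+h_j$ forever in both directions.

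Its height is at most $2h_j$. Every interval of length $\Lambda=5h_j/\sigma$ contains a whole copy of $Y+h_j$. Moreover, $h_{j+1}-1\ge2h_j+2\Lambda+1$. Apply (F3) with a piercing set for $Y+h_j$. Since $u_T\ge u_0$, we obtain
$$L_{j+1}\le\frac{2L_j}M+1.$$
As $L_0\le T$ and $M\ge4$, this gives $L_J\le2+T(2/M)^J$.

Now consider the terrain that is zero for $u\le0$, climbs to $h_J$ along one ramp, and then stays constant. Since $2h_J/\sigma+6\le\ell/k$, its run contains a passage of a flat piece of length $6$ at height $h_J$. As at the start of the proof of Lemma 3, this forces $L_J\ge3$. Therefore
$$T\ge(M/2)^J\ge\exp(c\log^3\ell).\qquad∎$$

### A.3 Proof of Corollary 1

For $0<r\le1$, the choice of $\epsilon$ and (R.2) give
$$2\kappa c_3r^\gamma\varepsilon(n,\delta)=\mu\epsilon^{\alpha+1-\gamma}r^\gamma\le\mu\max\{r,\epsilon\}^{\alpha+1}\le\max\{g(r),\nu\}.$$
On the event (5), the field $v=\nabla f_n$ therefore satisfies (3), and Theorem 1 applies. When $\gamma=0$, we have $\nu=2\kappa c_3\varepsilon(n,\delta)$. ∎

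## B Auxiliary Results: Proof of Lemma 2

**The loss.** Take $A=I$ in setting (i), and write $\|\theta\|_A=\langle\theta,A\theta\rangle^{1/2}$. Let $\chi$ be a smooth 1-Lipschitz function that is the identity on $[-k(T+3),\infty)$ and constant near $-\infty$. Define
$$\psi(x)=-k\,a(-x/k)-2\sigma(1+\sin x),\qquad\lambda(s)=e^{\psi(\chi(\log s))},\qquad f(\theta)=\int_0^{\|\theta\|_A}s\lambda(s)\,ds.$$
The function $f$ is quadratic near the origin, and hence smooth. We have $\lambda\le1$, $\lambda(1)=e^{-2\sigma}$ and $|s\lambda'(s)/\lambda(s)|\le3\sigma$. With $s=\|\theta\|_A$,
$$\nabla f(\theta)=\lambda(s)A\theta,\qquad(1-3\sigma)\lambda(s)A\preceq\nabla^2f(\theta)\preceq(1+3\sigma)\lambda(s)A.$$
For small $\sigma$, the Hessian is positive definite with condition number at most $K$.

Since $s\lambda(s)$ is increasing, for $r\le1$ we have
$$(1-\sigma)e^{-2\sigma}\,r\,(\sqrt{1-\sigma}\,r)^{3\sigma}\le g(r)\le r\lambda(r)\le r.$$
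If $r/2\le\|\theta\|\le r$, then
$$\langle\nabla f(\theta),\theta\rangle=s^2\lambda(s)\ge(\sqrt{1-\sigma}/2)^{2+3\sigma}\,r^2\lambda(r).$$
For small $\sigma$, these bounds give (R.2) with $\mu=1/2$ and (R.1) with $\kappa=8$. Thus $f\in\mathcal F_d^K$.

**The run inequalities.** Clearly $u_0\in[0,1]$. Inductively $u_t\le t+1$, so $\chi$ acts as the identity at every radius used below. Put
$$x=|\eta_t|e^{-ka(u_t)}=e^{k(b_t-a(u_t))}.$$
To obtain (8), it suffices to prove
$$\rho_{t+1}\ge e^{-k}\max\{1,x\}\,\rho_t\qquad\text{and}\qquad\rho_{t+1}\ge(1-x)\rho_t. \tag{11}$$
The first bound is the first inequality of (8). When $x<e^{-k}$, the second gives $u_{t+1}-u_t\le-k^{-1}\log(1-e^{-k})\le1/T$.

The second bound in (11) follows from $|\eta_t|\lambda(\rho_t)\le x$ and $A\preceq I$. For the first, we may assume $\eta_t\ne0$.

*Setting (i).* The origin is fixed and the updates are continuous, so the possible values of $\|\theta^t\|$ fill $[0,\rho_t]$. Hence
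$$\rho_{t+1}=\max_{s\le\rho_t}s\,|1-\eta_t\lambda(s)|.$$
The interval $[e^{-2\pi}\rho_t,\rho_t]$ contains two consecutive extrema of $\sin\log s$. The values of $\log\lambda$ at these points differ by at least $(4-\pi)\sigma>\sigma/2$. At one of them, $y=|\eta_t|\lambda(s)$ therefore satisfies $|\log y|\ge\sigma/4$, and so
$$|1-\eta_t\lambda(s)|\ge(1-e^{-\sigma/4})\max\{1,y\}.$$
Also $y\ge e^{-(2\pi+4)\sigma}x$. This proves (11) for large $C_\sigma$.

*Setting (ii).* Put $z=\eta_t\lambda(\rho_t)$, so that $\theta^{t+1}=(I-zA)\theta^t$ and $|z|\ge e^{-4\sigma}x$. If $|z|\le1/2$ or $|z|\ge4$, every diagonal entry $\tau$ of $A$ satisfies $|1-z\tau|\ge\max\{1,|z|\}/4$, which suffices.

Suppose $1/2<|z|<4$. The coordinates of $\theta^t$ are the values $P(\tau_i)$ of a polynomial of degree at most $T$ at the diagonal entries of $A$. Let $P_*=\max_{[1-\sigma,1]}|P|$. Markov's polynomial inequality gives $|P'|\le2T^2P_*/\sigma$ on this interval. The entries are spaced $\sigma/(4T^2)$ apart, so two adjacent entries satisfy $|P(\tau_i)|\ge P_*/2$. At one of these two, $|1-z\tau_i|\ge\sigma/(4d)$. Consequently,
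$$\|\theta^{t+1}\|\ge\frac{\sigma P_*}{8d}\ge\frac{\sigma}{8d^{3/2}}\|\theta^t\|.$$
Since $d\le5T^2$, $x\le4e^{4\sigma}$ and $\sqrt{1-\sigma}\,\|\theta\|\le\|\theta\|_A\le\|\theta\|$, this proves (11) for large $C_\sigma$.

**Projection.** In setting (i), projection replaces $\rho_{t+1}$ by its minimum with $1$. In setting (ii), it multiplies the iterate by a scalar, which preserves the polynomial representation, and an active projection gives $\rho_{t+1}\ge\sqrt{1-\sigma}$. In both settings, the value of $\rho_{t+1}$ is unchanged by the projection whenever $u_{t+1}>1$, so (8) holds at that step. ∎
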